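# Sharp sample size estimates for the deep Kolmogorov method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deep Kolmogorov method approximates the solution of a heat equation on $[0,T]\times D$, $D\subseteq\mathbb R^d$, by least squares regression on simulated data. Cîmpean, Do, Gonon, Jentzen, and Popescu proved its convergence for unclipped ReLU networks of depth $L$ and width $w\to\infty$ with parameters bounded by $R$. They require a vanishing optimization error and more than $R^{4L}w^{8L}$ sample points. We determine, up to logarithmic factors, how many points are needed for such a guarantee, valid for every optimizer. Let $\Lambda=R^Lw^{L-1}$. Then $\Lambda^2$ points suffice for every bounded open $D$ and are necessary for an explicit irregular $D$. For convex $D$ and $L\ge 3d/2+4$ the threshold is smaller and equals $(\Lambda^{d+1}w^{d-1})^{2/(d+3)}$. Below these thresholds the zero solution admits exact minimizers of the loss whose error tends to infinity. Every solution admits approximate minimizers of this kind, if $R$ is large enough and the sample size exceeds the number of parameters by a logarithmic factor. The convex case rests on a sampling inequality for differences of convex functions and on a network that hides of order $w^2$ spikes between the sample points.

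**Contents**

1. Introduction
2. A priori estimates for ANNs
3. Sampling estimates for differences of convex functions
4. ANNs that vanish on the sample points
5. Error estimates for the deep Kolmogorov method

## 1. Introduction

Deep learning methods for partial differential equations (PDEs) are trained on finitely many random points, and a convergence proof has to say how many points are enough. The *deep Kolmogorov method* (DKM) of Beck et al. [3] fits an *artificial neural network* (ANN) to simulated Feynman–Kac data by least squares. Cîmpean, Do, Gonon, Jentzen, and Popescu [7] proved an error estimate for this method in the case of heat PDEs.

Their estimate concerns the ANN itself, without any clipping of its output. It also holds for every optimization method, which enters only through its excess training loss. The price is a sampling error of size

$$
c^L P^{4q}(Rw)^{2L+2}M_1^{-1/2}
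\tag{1}
$$

(see [7, Theorem 4.6]). Here $M_1$ is the number of sample points, $L$ the depth, $w$ the width, $P$ the number of parameters, $R$ their maximal size, and $q$ the growth exponent of the terminal condition.

We ask how much of (1) is necessary, and answer with matching upper and lower estimates. The exponential dependence on the depth cannot be removed. The exponents, however, can be improved considerably, and their optimal values depend on the geometry of the spatial domain.

### 1.1. Artificial neural networks (ANNs)

We use the fully connected ReLU ANNs of [7]. The function $\sigma(x)=x_+=\max\{x,0\}$ acts on vectors componentwise.

**Definition 1.1 (ANNs).** Let $d\in\mathbb N$, $L\ge2$, and $\ell=(\ell_0,\dots,\ell_L)\in\{d+1\}\times\mathbb N^{L-1}\times\{1\}$, and put $P=\sum_{i=1}^L\ell_i(\ell_{i-1}+1)$. A vector $\theta\in\mathbb R^P$ lists the weights and biases of affine maps $A_i\colon\mathbb R^{\ell_{i-1}}\to\mathbb R^{\ell_i}$. Its realization is

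$$
\mathcal N_\theta=A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_1 .
$$

We say that $\ell$ has *constant width* $w$ if $\ell_1=\dots=\ell_{L-1}=w$.

### 1.2. Upper and lower error estimates for the deep Kolmogorov method

The following framework is that of [7, Theorem 1.2], with slightly less regularity required of the solution.

**Setting 1.2.** Let $T>0$, let $D\subseteq\mathbb R^d$ be non-empty, open, and bounded, and let $\mu$ be the uniform distribution on $Q=[0,T]\times D$. Let $u\in C([0,T]\times\mathbb R^d,\mathbb R)$ grow at most polynomially. Assume that on $(0,T)\times\mathbb R^d$ it is of class $C^{1,2}$ and satisfies $\partial_tu+\frac12\Delta_xu=0$. Put $U=\sup_Q|u|$. Let $Y_m=(\mathbb T_m,\mathbb X_m)$, $m\in\mathbb N$, have distribution $\mu$, let $W^k$, $k\in\mathbb N$, be standard Brownian motions in $\mathbb R^d$, and assume that all of these are independent.

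A *configuration* consists of $L$ and $\ell$ as in Definition 1.1, a bound $R\ge1$, and $M_1,M_2\in\mathbb N$. Its loss function is

$$
\mathbb F(\theta)=\frac1{M_1}\sum_{m=1}^{M_1}|\mathcal N_\theta(Y_m)-Z_m|^2,
\qquad
Z_m=\frac1{M_2}\sum_{k=1}^{M_2}u\bigl(T,\mathbb X_m+W^{mM_2+k}_{T-\mathbb T_m}\bigr).
$$

The overall error, the optimization error, and the approximation error are

$$
\mathcal E(\theta)=\int_Q|u-\mathcal N_\theta|^2\,d\mu,\qquad
\mathcal O(\theta)=\mathbb F(\theta)-\min_{[-R,R]^P}\mathbb F,\qquad
\mathcal A=\min_{[-R,R]^P}\mathcal E .
$$

We write

$$
\Lambda=R^L\ell_1\ell_2\cdots\ell_{L-1},\qquad \lambda=L+\ln(\Lambda M_1).
$$

For $w\ge2$ let $g_w$ minimize $\sup_Q|u-g|$ among the functions $g(y)=\sum_{j=1}^{\lfloor w/2\rfloor}c_j\sigma(a_j\cdot y+b_j)$ with all parameters in $[-1,1]$, and let $\alpha_w$ be the minimal value. Finally, let

$$
D_*=\Bigl(\bigcup_{k\in\mathbb N}\bigl(k^{-1}-4^{-k},\,k^{-1}\bigr)\Bigr)\times(0,1)^{d-1}.
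$$

For constant width $w\ge2$ the number $\lambda$ has the order $\ln(\Lambda M_1)$, so its powers are logarithmic factors. We also have $\alpha_w\to0$ as $w\to\infty$. Indeed, shallow ReLU ANNs are dense in $C(\overline Q)$ [11], inner parameters can be normalized by homogeneity, and a neuron with a large outer weight can be split into several copies.

**Theorem 1.3.** *Assume Setting 1.2. There exists $c\in(0,\infty)$, depending only on $T$, $D$, and $u$, such that the following holds for every configuration.*

*(i) Every random variable $\vartheta$ with values in $[-R,R]^P$ satisfies*

$$
\mathbb E[\mathcal E(\vartheta)]\le c\,\mathcal A+c\,\mathbb E[\mathcal O(\vartheta)]+\lambda^c\,\frac{\Lambda^2}{M_1}.
\tag{2}
$$

*(ii) If $D$ is convex, then every such $\vartheta$ also satisfies*

$$
\mathbb E[\mathcal E(\vartheta)]\le c\,\mathcal A+c\,\mathbb E[\mathcal O(\vartheta)]+\lambda^c\Bigl[\frac P{M_1}+\Lambda^2P^{\frac{d-1}{d+1}}M_1^{-\frac{d+3}{d+1}}\Bigr].
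\tag{3}
$$

*Assume from now on constant width $w\ge14(d+1)$ and $R\ge2U$. Call a random variable $\vartheta$ with values in $[-R,R]^P$ "well trained" if*

$$
\mathbb E[\mathcal O(\vartheta)]\le2\alpha_w^2+\lambda^c\frac P{M_1},
\qquad\text{and moreover }\ \mathbb F(\vartheta)=0\ \text{ in the case }u=0 .
\tag{4}
$$

*(iii) If $L\ge4$, then there is a well trained $\vartheta$ such that, for every outcome of the sample,*

$$
\mathcal E(\vartheta)\ge c^{-1}\Lambda^2\,\min\bigl\{w,M_1^{1/(3d+1)}\bigr\}^{\frac{2(d-1)}{d+1}}\,M_1^{-\frac{d+3}{d+1}}-\alpha_w^2 .
\tag{5}
$$

*(iv) If $D=D_*$, then there is a well trained $\vartheta$ such that*

$$
\mathbb E[\mathcal E(\vartheta)]\ge\frac{\Lambda^2}{c\,M_1\ln^4(2M_1)}-\alpha_w^2 .
\tag{6}
$$

Items (i) and (ii) are proved in Subsection 5.2, and items (iii) and (iv) in Subsection 5.3.

The terms containing $\Lambda^2$ in (2) and (6) agree up to logarithmic factors. Since $P\le2(d+1)Lw^2$, so do those in (3) and (5), provided that $M_1\ge w^{3d+1}$. The last term in (3) is the squared norm of $P$ spikes, each of volume $1/M_1$ and height $\Lambda(PM_1)^{-1/(d+1)}$. Item (iii) constructs spikes of this kind, and item (ii) shows that on a convex domain nothing substantially worse can happen.

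Corollary 5.3 turns these estimates into sample size thresholds. The table lists how many points ensure, as $w\to\infty$, that a vanishing optimization error forces a vanishing overall error. Logarithmic factors are omitted in the last two rows.

| Assumptions | Number of sample points | Status |
|---|---|---|
| any $D$ | $R^{4L+4}w^{8L+16q+4}$ | faster growth suffices [7, Corollary 4.9] |
| any $D$ | $R^{2L}w^{2L-2}$ | sufficient, and necessary for $D=D_*$ |
| convex $D$, $L\ge\frac{3d}2+4$ | $(Rw)^{\frac{2L(d+1)}{d+3}}\,w^{-\frac4{d+3}}$ | necessary and sufficient |

The authors of [7] suggest that the rate $\frac12$ in $M_1$ might be improved to $1$, and they expect the sampling error to persist as $M_2\to\infty$. Item (i) confirms the first point. The lower estimates, being uniform in $M_2$, confirm the second. On convex domains the term containing $\Lambda^2$ even decays at the rate $\frac{d+3}{d+1}>1$.

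The lower estimates concern the worst optimizer allowed by the framework of [7]. They do not assert that stochastic gradient descent finds these parameters. We do not claim that the term $P/M_1$ or the powers of $\lambda$ are optimal. For convex $D$ we also leave open the exact threshold at small depth, where the formula in the last row can fail (Remark 5.4).

### 1.3. Literature review

Statistical analyses of ANN regression usually clip the output or impose a uniform bound on it. Examples are Berner, Grohs, and Jentzen [4] for Kolmogorov PDEs, and Schmidt-Hieber [14] and Ou and Bölcskei [13] for nonparametric regression. The size of the weights then enters only logarithmically. Theorem 1.3 quantifies what is lost without clipping. Badly behaved minimizers of sampled losses appear in Mücke and Steinwart [12] for interpolating ANNs and in Langer [10] for variational PDE solvers.

The closest predecessor of our lower estimates is due to Berner, Grohs, and Voigtlaender [5]; see also Grohs and Voigtlaender [9]. They study the recovery of ANNs from point values, and they hide a hat function, amplified by the depth, between the sample points. We borrow this idea. In our notation one hat function gives the order $\Lambda^2M_1^{-(d+3)/(d+1)}$, whereas upper bounds based on the Lipschitz constant alone give $\Lambda^2M_1^{-2/(d+1)}$. Estimates (3) and (5) identify the true order for large samples. For $d\ge2$ it exceeds that of one hat function by a power of the width.

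Estimate (2) combines two known tools: the optimistic rates of Srebro, Sridharan, and Tewari [15] and the Rademacher bound of Golowich, Rakhlin, and Shamir [8]. Estimate (6) shows that no argument which ignores the shape of $D$ can do substantially better.

Estimate (3) therefore needs a geometric argument. ReLU ANNs are known to be differences of convex functions (see Zhang, Naitzat, and Lim [16]). We exploit this through a version of the economic cap covering of Bárány and Larman [2]. Counting caps by the volumes of polar sets is an idea of Arya, Arya, da Fonseca, and Mount [1, Theorem 4.2]. We prove the variant that we need in Lemma 3.1. We are not aware of an earlier version of the resulting sampling inequality, Proposition 3.2.

### 1.4. Structure of this article

Section 2 collects a priori properties of ANNs with bounded parameters. Section 3 proves the sampling inequality and does not involve ANNs. Section 4 constructs the ANNs behind the lower estimates. Section 5 applies these results to the DKM, proving Theorem 1.3 and the sample size thresholds.

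## 2. A priori estimates for ANNs

The two lemmas of this section contain all the information about ANNs that the upper estimates use.

Except in Section 3, we assume Setting 1.2 and write $n=d+1$, $M=M_1$, and $h_\theta=\mathcal N_\theta-u$. The parameter $\theta$ ranges over $[-R,R]^P$. We denote the empirical measure of $Y_1,\dots,Y_M$ by $\mu_M$ and the norm of $L^2(\mu_M)$ by $\|\cdot\|_M$. Constants $C$ depend only on $T$, $D$, and $u$, and may change from line to line. Since $\lambda\ge2$, they can be absorbed into powers of $\lambda$.

### 2.1. Size and complexity of the set of realization functions

**Lemma 2.1.** *The following holds for every configuration.*

*(i) $\sup_\theta\sup_Q|h_\theta|\le CL\Lambda$.*

*(ii) For independent uniform random signs $\varsigma_m$,*

$$
\mathcal R_M:=\sup_{y_1,\dots,y_M\in Q}\mathbb E\Bigl[\sup_\theta\Bigl|\frac1M\sum_{m=1}^M\varsigma_m\mathcal N_\theta(y_m)\Bigr|\Bigr]\le CL^{3/2}\Lambda M^{-1/2}.
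$$

*(iii) There is a finite set $\mathcal G\subseteq[-R,R]^P$ with $\ln(2|\mathcal G|)\le CP\lambda^2$ such that for every $\theta$ some $\theta'\in\mathcal G$ satisfies $\sup_Q|h_\theta-h_{\theta'}|\le1/M$.*

*Proof of Lemma 2.1.* Put $\Lambda_k=R^k\ell_1\cdots\ell_{k-1}$. We remove the biases by using the input $(y,1)$ and adding to the $k$-th hidden layer a neuron with the constant value $k\Lambda_k$. The absolute row sums of the new weight matrices are at most $m_1=(n+1)R$ in the first layer and at most $m_{k+1}=R\ell_k(1+1/k)$ in layer $k+1$. We have $m_1\cdots m_L=(n+1)L\Lambda$, which gives (i).

By [8, Theorem 2], the bias-free ReLU networks with these row sum bounds have Rademacher complexity at most

$$
2B\sqrt{L+1+\ln(n+1)}\;m_1\cdots m_L\,M^{-1/2}
$$

on any $M$ points of norm at most $B$ in $\mathbb R^{n+1}$. The class is symmetric, so (ii) follows.

For (iii) we use the Lipschitz estimate [7, Lemma 2.3], which gives

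$$
\sup_Q|\mathcal N_\theta-\mathcal N_{\theta'}|\le C\bigl(3R\max_{i<L}\ell_i\bigr)^L\|\theta-\theta'\|_\infty\le C(3n\Lambda)^L\|\theta-\theta'\|_\infty .
$$

A uniform grid with at most $CRM(3n\Lambda)^L$ points in each coordinate therefore has the required properties. ∎

### 2.2. Realization functions as differences of convex functions

**Lemma 2.2.** *Every $\mathcal N_\theta$ is the difference of two convex functions on $\mathbb R^n$ with Lipschitz constant at most $\sqrt n\,\Lambda$.*

*Proof of Lemma 2.2.* The components of $A_1$ are affine and $\sqrt nR$-Lipschitz. Suppose that the pre-activations of layer $k$ have the form $\varphi_j-\psi_j$, with convex $a$-Lipschitz functions $\varphi_j,\psi_j$. Then $\sigma(\varphi_j-\psi_j)=\chi_j-\psi_j$, where $\chi_j=\max\{\varphi_j,\psi_j\}$ is convex and $a$-Lipschitz. Splitting each weight $c_j$ into its positive and negative parts, we write a pre-activation of layer $k+1$ as

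$$
\Bigl[c_0+\sum_{j=1}^{\ell_k}(c_j^+\chi_j+c_j^-\psi_j)\Bigr]-\Bigl[\sum_{j=1}^{\ell_k}(c_j^+\psi_j+c_j^-\chi_j)\Bigr].
$$

Both brackets are convex and $R\ell_ka$-Lipschitz. The claim follows by induction. ∎

## 3. Sampling estimates for differences of convex functions

Proposition 3.2 below bounds the large values of a difference of convex functions by its values on a sample. Its proof covers the domain by sets of comparable volume on which the function is nearly affine. The key point is estimate (7), which bounds the deviations from affinity on all these sets jointly.

In this section $n\ge2$, $K\subseteq\mathbb R^n$ is compact and convex with non-empty interior, and $\mu$ is the uniform distribution on $K$. Constants depend only on $K$. Ellipsoids are closed and solid, and $rE$ denotes the dilation of an ellipsoid $E$ by the factor $r$ about its center.

### 3.1. Cap coverings for convex functions

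**Lemma 3.1.** *There is a constant $C$ with the following property. Let $a>0$ and $\varepsilon\in(0,1)$, and let $\varphi\colon K\to\mathbb R$ be strictly convex and $a$-Lipschitz. Then there are finitely many compact sets $S_i\subseteq K$ covering $K$, pairwise disjoint ellipsoids $E_i$, numbers $t_i>0$, and functions $\psi_i\colon K\to[0,\infty)$ such that*

*(i) $E_i\subseteq S_i\subseteq CE_i$, $\ \mu(E_i)\ge(2n)^{-n}\varepsilon$, and $\mu(S_i)\le C\varepsilon$;*

*(ii) $\varphi-\psi_i$ is affine, and $\psi_i\le Ct_i$ on $S_i$;*

*(iii) the numbers $t_i$ satisfy*

$$
\sum_it_i^n\le Ca^n\varepsilon .
\tag{7}
$$

*Proof of Lemma 3.1.* **Step 1: caps of volume $\varepsilon$.** For $p\in\mathbb R^n$ let $y_p$ be the unique minimizer of $\varphi(y)-p\cdot y$ on $K$, and put

$$
\psi_p(y)=\varphi(y)-\varphi(y_p)-p\cdot(y-y_p),\qquad K(p,t)=\{y\in K:\psi_p(y)\le t\}.
$$

By convexity, for $r\ge1$,

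$$
K(p,rt)\subseteq y_p+r\,(K(p,t)-y_p),\qquad \mu(K(p,rt))\le r^n\mu(K(p,t)).
\tag{8}
$$

Hence the non-decreasing function $t\mapsto\mu(K(p,t))$ is continuous on $(0,\infty)$. It tends to $0$ as $t\downarrow0$, because $K(p,0)=\{y_p\}$.

Now let $|p|\le a$. Then $\psi_p$ is $2a$-Lipschitz, so there is $t_p\in(0,2a\operatorname{diam}K]$ such that $K_p=K(p,t_p)$ has measure $\varepsilon$. John's theorem provides an ellipsoid $E_p$ with

$$
2E_p\subseteq K_p\subseteq2nE_p .
$$

In particular, $(2n)^{-n}\varepsilon\le\mu(E_p)\le\varepsilon$.

**Step 2: selection.** We choose $p_1,p_2,\dots$ successively. At stage $i$, call $p$ admissible if $|p|\le a$ and $E_p$ is disjoint from all ellipsoids chosen so far. Choose an admissible $p_i$ for which $t_{p_i}$ is at least half the supremum of $t_p$ over all admissible $p$. By the lower bound on $\mu(E_p)$, no admissible $p$ is left after finitely many stages. We abbreviate the subscript $p_i$ by $i$ and set

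$$
\kappa=6(n+1),\qquad S_i=K(p_i,\kappa t_i).
$$

Then (ii) holds. From (8) we get $S_i\subseteq4n\kappa E_i$ and $\mu(S_i)\le\kappa^n\varepsilon$, so (i) holds too.

**Step 3: the sets $S_i$ cover $K$.** Let $y\in K$. The function $\varphi$ has a convex $a$-Lipschitz extension to $\mathbb R^n$, and hence a subgradient $p$ at $y$ with $|p|\le a$. Then $y=y_p\in K_p$. Let $i$ be the first index with $E_p\cap E_i\ne\emptyset$. Since $p$ was admissible at stage $i$, we have $t_p\le2t_i$.

The function $g=\psi_i-\psi_p+t_p$ is affine. It satisfies $g\ge\psi_i\ge0$ on $K_p$ and $g\le3t_i$ on $E_p\cap E_i$. Let $z$ be the center of $E_p$. Non-negativity of $g$ on $2E_p$ implies $|g-g(z)|\le rg(z)/2$ on $rE_p$ for all $r>0$. The choice $r=1$ gives $g(z)\le6t_i$. The choice $r=2n$ then gives $\psi_i\le g\le\kappa t_i$ on $K_p$. Thus $y\in S_i$.

**Step 4: proof of (7).** Consider the sets of slopes

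$$
G_i=\bigl\{p\in\mathbb R^n:(p-p_i)\cdot(y-y')\le t_i/2\ \text{ for all }y,y'\in K_i\bigr\}.
$$

We show that they are large, that they lie in a common ball, and that they have bounded overlap.

Write $E_i=z+AB$, where $B$ is the unit ball and $A$ is a matrix. Since $K_i-K_i\subseteq4nAB$, the set $G_i$ contains $\{p:|A^\top(p-p_i)|\le t_i/(8n)\}$. Therefore

$$
\operatorname{vol}(G_i)\ge\frac{\operatorname{vol}(B)^2\,t_i^n}{(8n)^n\operatorname{vol}(E_i)}\ge\frac{t_i^n}{C\varepsilon}.
\tag{9}
$$

Next put $s=t_i/(2a\operatorname{diam}K)\le1$. Since $\psi_i$ is $2a$-Lipschitz, $K_i$ contains $y_i+s(K-y_i)$, and hence a ball of radius $t_i/(Ca)$. It follows that $|p-p_i|\le Ca$ on $G_i$. So all $G_i$ lie in a ball of radius $Ca$ about the origin.

To bound the overlap, we claim that

$$
K(p,t_i/4)\subseteq K_i\subseteq K(p,2t_i)\qquad\text{for all }p\in G_i .
\tag{10}
$$

If $y\in K\setminus K_i$, then the segment from $y_i$ to $y$ contains a point $y'$ with $\psi_i(y')=t_i$. At this point

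$$
\psi_p(y')-\psi_p(y_i)=t_i-(p-p_i)\cdot(y'-y_i)\ge t_i/2 .
$$

Convexity gives $\psi_p(y)\ge\psi_p(y_i)+t_i/2\ge t_i/2$, which proves the first inclusion. In particular, $y_p\in K_i$. For $y\in K_i$ we then have

$$
\psi_p(y)=\psi_i(y)-\psi_i(y_p)-(p-p_i)\cdot(y-y_p)\le3t_i/2,
$$

which proves the second inclusion.

Fix $p\in\bigcup_jG_j$. Among the indices $j$ with $p\in G_j$, let $i$ be one with the largest $t_i$. By (10), all the corresponding $E_j$ lie in $K(p,2t_i)$. By (8) and (10), this set has measure at most $8^n\varepsilon$. The $E_j$ are disjoint, so there are at most $(16n)^n$ such indices.

Consequently $\sum_i\operatorname{vol}(G_i)\le Ca^n$. Together with (9) this gives (7). ∎

### 3.2. A sampling inequality

**Proposition 3.2.** *There is a constant $C_0\ge1$ with the following property. Let $\varepsilon\in(0,1)$, and let $\nu$ be a Borel measure on $K$ such that*

$$
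\nu(E)\ge\tfrac12\mu(E)\quad\text{for every ellipsoid }E\subseteq K\text{ with }\mu(E)\ge(8n)^{-n}\varepsilon .
\tag{11}
$$

*Let $a,b>0$, and let $f$ be the difference of two convex $a$-Lipschitz functions on $K$. Then*

$$
\int_{\{|f|>C_0b\}}f^2\,d\mu\le C_0\int_{\{|f|>b\}}f^2\,d\nu+C_0\,a^n\varepsilon^2b^{2-n}.
$$

*Proof of Proposition 3.2.* Write $f=\varphi_1-\varphi_2$ as in the hypothesis. Apply Lemma 3.1 to $\varphi(y)=\varphi_1(y)+\varphi_2(y)+a|y|^2$, which is strictly convex and $Ca$-Lipschitz.

Both $\varphi+f$ and $\varphi-f$ are convex. Hence the concave function $f-\psi_i$ lies below the convex function $f+\psi_i$. Separating the hypograph of the former from the epigraph of the latter yields an affine function $g_i$ between the two. Thus $|f-g_i|\le\psi_i\le Ct_i$ on $S_i$.

Use affine coordinates in which $E_i$ is the unit ball, and write $\pm g_i(y)=\beta_0+\beta\cdot y$ with $\beta_0\ge0$. Let $E_i'\subseteq E_i$ be the ball of radius $\frac14$ about $\frac34\beta/|\beta|$, with an arbitrary direction if $\beta=0$. We have $|g_i|\ge\beta_0+|\beta|/2$ on $E_i'$ and $|g_i|\le\beta_0+C|\beta|$ on $S_i$. With $m_i=\min_{E_i'}|f|$ we obtain, for a constant $C_1$,

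$$
\sup_{S_i}|f|\le C_1\max\{m_i,t_i\}.
$$

Moreover, $\mu(E_i')\ge(8n)^{-n}\varepsilon$, so (11) gives $\nu(E_i')\ge\varepsilon/C$.

Suppose that $S_i$ meets $\{|f|>C_1b\}$. Then $\max\{m_i,t_i\}>b$. If $m_i\ge t_i$, then $E_i'\subseteq\{|f|>b\}$ and

$$
\int_{S_i}f^2\,d\mu\le C\varepsilon m_i^2\le C\int_{E_i'}f^2\,d\nu .
$$

If $m_i<t_i$, then $t_i>b$ and

$$
\int_{S_i}f^2\,d\mu\le C\varepsilon t_i^2\le C\varepsilon\,t_i^n\,b^{2-n}.
$$

We sum over these $i$, using (7) and the disjointness of the $E_i'$. The claim follows for a sufficiently large $C_0\ge C_1$. ∎

## 4. ANNs that vanish on the sample points

The lower estimates come from adding to the approximation $g_w$ a large function that the loss cannot see. Lemma 4.1 performs the addition and uses the remaining layers for amplification. Proposition 4.2 supplies the function to be added.

### 4.1. Amplification of ANNs

Let $\mathcal B_j(m)$ be the set of realizations of ANNs that have $j$ hidden layers of width at most $m$, all parameters in $[-1,1]$, and no biases except in the first affine map. Replacing each hidden neuron by $r$ identical copies shows that

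$$
s\in\mathcal B_j(m)\ \Longrightarrow\ r^js\in\mathcal B_j(rm)\qquad(r\in\mathbb N).
\tag{12}
$$

**Lemma 4.1.** *Consider a configuration with constant width $w\ge2$ and $R\ge2U$. Let $1\le j<L$, and let $s\in\mathcal B_j(\lfloor w/2\rfloor)$ be non-negative. Then some $\theta\in[-R,R]^P$ satisfies $\mathcal N_\theta=g_w+\Lambda w^{-j}s$ on $Q$.*

*Proof of Lemma 4.1.* Comparison with the zero function gives $\alpha_w\le U$, so $|g_w|\le2U\le R$ on $Q$. Multiplying all parameters of $s$ by $R$ produces $R^{j+1}s$. Add the neurons of $g_w$ to the first hidden layer of this ANN. To each of the hidden layers $2,\dots,j$ add one neuron with the value $\sigma(g_w+R)$, which equals $g_w+R$ on $Q$.

Put $\eta=(Rw)^{-(L-j-1)}$. On $Q$, both

$$
R^{j+1}s+g_w\qquad\text{and}\qquad R^{j+1}s+\eta\,(g_w+R)
$$

are affine functions of the $j$-th hidden layer with coefficients in $[-R,R]$. If $L=j+1$, take the first as the output.

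Otherwise let all $w$ neurons of hidden layer $j+1$ compute the second function, which is non-negative on $Q$. Set all later weights to $R$, all later hidden biases to $0$, and the output bias to $-R$. Each of the last $L-j-1$ weight matrices multiplies the signal by $Rw$. The output on $Q$ is therefore $g_w+R^Lw^{L-1-j}s$. ∎

### 4.2. Many spikes between arbitrary points

Giving each spike its own neurons would divide the available slope among the spikes. Instead we produce a whole grid of spikes with shared neurons. A second subnetwork then erases the spikes that would be seen by the data.

**Proposition 4.2.** *There is $c_0>0$, depending only on $Q$, with the following property. Let $v,M\in\mathbb N$ with $M\ge v^{3n-2}$, and let $y_1,\dots,y_M\in\mathbb R^n$. Then there is a non-negative function $s$ that vanishes at $y_1,\dots,y_M$ and satisfies*

$$
c_0v^3s\in\mathcal B_3(7nv),\qquad \int_Qs^2\,d\mu\ge c_0\,v^{2-4/n}M^{-1-2/n}.
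$$

*For fixed $v$ and $M$, the function $s$ can be chosen from a finite family, measurably in the points.*

*Proof of Proposition 4.2.* Fix an axis-parallel cube in $Q$ and identify it with $[0,1]^n$ by affine coordinates $z$.

**Step 1: the boxes.** Put

$$
J=2\bigl\lceil(Mv^{2-2n})^{1/n}\bigr\rceil,\qquad H=\frac1{2v^2J}.
$$

The assumption on $M$ gives

$$
J\ge2v,\qquad 2^nM\le v^{2n-2}J^n\le4^nM,\qquad H\ge\tfrac18(Mv^2)^{-1/n}.
\tag{13}
$$

Divide the cube into $v^{2n-2}J^n$ open boxes, with side $2vH=1/(vJ)$ in the first two coordinates and side $2H$ in the others. Call a box *occupied* if it contains one of the points, and *free* otherwise. By (13), at least half of the boxes are free.

Group together the boxes that differ by a translation in $v^{-1}\mathbb Z^2\times\{0\}^{n-2}$. Each group has $v^2$ members, so some group contains at least $v^2/2$ free boxes. Take the first such group in a fixed order. Denote its boxes by $B_{ij}$, $1\le i,j\le v$, and their centers by $(a_i,b_j,e_3,\dots,e_n)$. Both the $a_i$ and the $b_j$ have spacing $1/v$.

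**Step 2: a grid of spikes.** Let

$$
\tau_r(\zeta)=(r-|\zeta|)_+=\sigma(\zeta+r)-2\sigma(\zeta)+\sigma(\zeta-r)
$$

be the tent function of radius $r$, and put

$$
\pi(z)=\frac1v\sum_{i=1}^v\tau_{vH}(z_1-a_i)+\frac1v\sum_{j=1}^v\tau_{vH}(z_2-b_j)-H-\sum_{k=3}^n|z_k-e_k| .
$$

Each of the first two terms is at most $H$. Hence $\pi\le0$ outside $\bigcup_{i,j}B_{ij}$. On $B_{ij}$ we have

$$
\pi(z)=H\Bigl(1-\frac{|z_1-a_i|}{vH}-\frac{|z_2-b_j|}{vH}-\sum_{k=3}^n\frac{|z_k-e_k|}H\Bigr).
\tag{14}
$$

**Step 3: erasing the occupied boxes.** For $1\le i\le v$ put

$$
\rho_i(z)=\sigma\Bigl(\tau_{1/(2v)}(z_1-a_i)-2\sum_{j:\,B_{ij}\text{ free}}\tau_{1/(2v)}(z_2-b_j)\Bigr).
$$

Note that $vH\le1/(4v)$. So on $B_{ij}$ the tents of radius $1/(2v)$ centered at $a_i$ and $b_j$ take values in $[\frac1{4v},\frac1{2v}]$, and the other tents of this radius vanish. Consequently $\rho_1+\dots+\rho_v$ is zero on each free $B_{ij}$ and at least $1/(4v)$ on each occupied $B_{ij}$.

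Since $v^2\pi\le1/(2J)\le1/(4v)$, the function

$$
s=v^{-2}\,\sigma\bigl(v^2\sigma(\pi)-\rho_1-\dots-\rho_v\bigr)
$$

equals $\sigma(\pi)$ on the free $B_{ij}$ and vanishes everywhere else. In particular it vanishes at all the given points. It depends on them only through the set of occupied boxes, which proves the last assertion of the proposition.

By (14), $\pi\ge H/2$ on the box obtained by shrinking $B_{ij}$ about its center by the factor $1/(2n)$. With (13) this gives

$$
\int_{[0,1]^n}s^2\,dz\ge\frac{v^2}2\cdot\frac{(2n)^{-n}}{4^nM}\cdot\frac{H^2}4\ge C^{-1}v^{2-4/n}M^{-1-2/n}.
$$

**Step 4: the ANN.** The first hidden layer contains three neurons for each of the $4v$ tents, $v$ copies of each neuron $\sigma(\pm(z_k-e_k))$ with $k\ge3$, and one neuron with the constant value $1$. These are at most $(2n+9)v\le7nv$ neurons.

The second hidden layer contains $\rho_1,\dots,\rho_v$ and $v$ copies of $\sigma(v\pi)$. The third contains $v$ copies of

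$$
\sigma\bigl(v\,\sigma(v\pi)-\rho_1-\dots-\rho_v\bigr)=v^2s .
$$

The output is their sum $v^3s$.

In the original coordinates, the parameters of the first affine map are bounded in terms of $Q$. The later maps have no biases, and their weights have modulus at most $4$. Dividing all four affine maps by a suitable constant gives $c_0v^3s\in\mathcal B_3(7nv)$. ∎

## 5. Error estimates for the deep Kolmogorov method

We first relate the optimization error to the error on the sample points (Lemma 5.1). We then pass from the sample points to all of $Q$ (Proposition 5.2), which is the only step where a power of $\Lambda$ is lost. The lower estimates follow from Section 4 and Lemma 5.1.

### 5.1. Error estimates on the sample points

**Lemma 5.1.** *Every random variable $\vartheta$ with values in $[-R,R]^P$ satisfies*

$$
\mathbb E\|h_\vartheta\|_M^2\le3\mathcal A+2\,\mathbb E[\mathcal O(\vartheta)]+\lambda^CP/M
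\tag{15}
$$

*and*

$$
\mathbb E[\mathcal O(\vartheta)]\le\tfrac32\,\mathbb E\|h_\vartheta\|_M^2+\lambda^CP/M .
\tag{16}
$$

*Proof of Lemma 5.1.* Put $\xi_m=Z_m-u(Y_m)$, $\ \xi_*=\max_{m\le M}|\xi_m|$, and $\langle\xi,h\rangle=\frac1M\sum_{m=1}^M\xi_mh(Y_m)$. The Feynman–Kac formula gives $\mathbb E[Z_m\mid Y_m]=u(Y_m)$ (see [7, Lemma 4.3]). Different labels use different Brownian motions. Hence, given $Y_1,\dots,Y_M$, the $\xi_m$ are independent and centered.

Choose $q\ge1$ with $|u(T,x)|\le C(1+|x|)^q$. Minkowski's inequality and the growth of Gaussian moments give $\|\xi_1\|_{L^{2\lambda}}\le C\lambda^{q/2}$, uniformly in $M_2$. Since $M^{1/\lambda}\le e$,

$$
\mathbb E[\xi_*^2]\le\bigl(M\,\mathbb E|\xi_1|^{2\lambda}\bigr)^{1/\lambda}\le C\lambda^q .
$$

With $\mathcal G$ from Lemma 2.1 and the convention $0/0=0$, let

$$
V=\max_{\theta\in\mathcal G}\frac{|\langle\xi,h_\theta\rangle|}{\|h_\theta\|_M}\le\xi_* .
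$$

By conditional symmetrization, $\mathbb E[V^2]$ is at most four times the same expectation with each $\xi_m$ multiplied by an independent random sign. Conditionally on all $Y_m$ and $\xi_m$, each normalized signed sum is sub-Gaussian with variance proxy $\xi_*^2/M$. The maximal inequality for sub-Gaussian variables gives

$$
\mathbb E[V^2]\le C\ln(2|\mathcal G|)\,\mathbb E[\xi_*^2]/M\le\lambda^CP/M .
$$

For every $\theta$, approximation by an element of $\mathcal G$ yields

$$
2|\langle\xi,h_\theta\rangle|\le2V\Bigl(\|h_\theta\|_M+\frac1M\Bigr)+\frac{2\xi_*}M\le\tfrac12\|h_\theta\|_M^2+\Xi,
\qquad \Xi=2V^2+\frac{4\xi_*}M .
$$

Here $\mathbb E[\Xi]\le\lambda^CP/M$. Expanding the square in the loss, we obtain for all $\theta$

$$
\tfrac12\|h_\theta\|_M^2-\Xi\ \le\ \mathbb F(\theta)-\frac1M\sum_{m=1}^M\xi_m^2\ \le\ \tfrac32\|h_\theta\|_M^2+\Xi .
$$

This gives $\mathcal O(\vartheta)\le\frac32\|h_\vartheta\|_M^2+2\Xi$, and hence (16). For a deterministic minimizer $\theta_*$ of $\mathcal E$ it also gives

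$$
\|h_\vartheta\|_M^2\le3\|h_{\theta_*}\|_M^2+2\mathcal O(\vartheta)+4\Xi .
$$

Since $\mathbb E\|h_{\theta_*}\|_M^2=\mathcal A$, estimate (15) follows. ∎

### 5.2. Upper error estimates for the deep Kolmogorov method

**Proposition 5.2.** *For $\kappa>0$ put $\Gamma(\kappa)=\mathbb E\bigl[\sup_\theta(\mathcal E(\theta)-\kappa\|h_\theta\|_M^2)_+\bigr]$. Then*

$$
\Gamma(2)\le\lambda^C\Lambda^2/M .
\tag{17}
$$

*If $D$ is convex, then also*

$$
\Gamma(C)\le\lambda^C\bigl[P/M+\Lambda^2P^{1-2/n}M^{-1-2/n}\bigr].
\tag{18}
$$

*Proof of Proposition 5.2.* Put $\delta=e^{-4\lambda}$. By Lemma 2.1(i), an event of probability at most $\delta$ contributes at most $CL^2\Lambda^2\delta\le C/M$ to $\Gamma(\kappa)$. Such an event may therefore be discarded.

**Step 1: proof of (17).** For $M=1$ the claim follows from Lemma 2.1(i), so let $M\ge2$. We use [15, Theorem 1] in the following form. Suppose that a loss takes values in $[0,b]$ and that its derivative with respect to the prediction is $2$-Lipschitz. Then, with probability at least $1-\delta$, the risk of every predictor in a class is at most twice its empirical risk plus

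$$
C\bigl(\ln^3(64M)\,\mathcal R_M^2+b\ln(1/\delta)/M\bigr),
$$

where $\mathcal R_M$ is the worst-case Rademacher complexity of the class.

Let $B=CL\Lambda$ be the bound in Lemma 2.1(i). As a function of the residual $x$, take the loss to be $x^2$ for $|x|\le B$ and $2B^2-(2B-|x|)_+^2$ otherwise. It satisfies the hypotheses with $b=2B^2$. For the labels $u(Y_m)$, the risk of $\mathcal N_\theta$ is $\mathcal E(\theta)$ and its empirical risk is $\|h_\theta\|_M^2$. Lemma 2.1(ii) now gives (17).

**Step 2: truncated errors.** Let $B\ge1$ be arbitrary, put $G_\theta=\min\{h_\theta^2,B^2\}$, and let

$$
X_\theta=\int G_\theta\,d\mu-2\int G_\theta\,d\mu_M,\qquad X=\sup_\theta(X_\theta)_+ .
$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, independence gives $\mathbb E\exp(MX_\theta/(2B^2))\le1$. Replacing $\theta$ by its approximation in $\mathcal G$ changes $G_\theta$ by at most $2B/M$. Jensen's inequality therefore yields

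$$
\mathbb E[X]\le\frac{2B^2\ln(1+|\mathcal G|)+6B}M\le\frac{CB^2P\lambda^2}M .
\tag{19}
$$

**Step 3: sample points in ellipsoids.** From now on $D$ is convex, and $K=\overline Q$. We use the relative deviation inequality of Vapnik and Chervonenkis (see [6, Theorem 5.1]). For a class of sets with growth function $\mathbb S$, it states that with probability at least $1-\delta$ all sets $E$ of the class satisfy

$$
\mu(E)-\mu_M(E)\le2\sqrt{\mu(E)\bigl(\ln\mathbb S(2M)+\ln(4/\delta)\bigr)/M}.
$$

Ellipsoids are sublevel sets of quadratic polynomials, so they have finite VC dimension and $\ln\mathbb S(2M)\le C\lambda$. Hence, for $\varepsilon=C\lambda/M$ with a suitable constant, $\nu=\mu_M$ satisfies (11) with probability at least $1-\delta$.

If $\varepsilon\ge1$, then $M\le C\lambda$. In this case Lemma 2.1(i) gives $\sup_\theta\mathcal E(\theta)\le C\lambda^4\Lambda^2M^{-2}$, and (18) holds. We may thus assume that $\varepsilon<1$ and that (11) is satisfied.

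**Step 4: proof of (18).** With $C_0$ from Proposition 3.2, put

$$
b=1+2U+\Lambda(PM)^{-1/n},\qquad B=2C_0b .
$$

Where $|\mathcal N_\theta|\le C_0b$, we have $h_\theta^2=G_\theta$. Where $|\mathcal N_\theta|>b$, we have $\frac12|\mathcal N_\theta|\le|h_\theta|\le2|\mathcal N_\theta|$. By Lemma 2.2, Proposition 3.2 applies to $\mathcal N_\theta$ with $a=\sqrt n\,\Lambda$. We obtain, simultaneously for all $\theta$,

$$
\begin{aligned}
\mathcal E(\theta)&\le\int G_\theta\,d\mu+4\int_{\{|\mathcal N_\theta|>C_0b\}}\mathcal N_\theta^2\,d\mu\\
&\le X+(2+16C_0)\|h_\theta\|_M^2+C\Lambda^n\varepsilon^2b^{2-n}.
\end{aligned}
$$

By (19) and the choice of $b$,

$$
\mathbb E[X]\le C\lambda^2\bigl[P/M+\Lambda^2P^{1-2/n}M^{-1-2/n}\bigr].
$$

Since $n\ge2$ and $b\ge\Lambda(PM)^{-1/n}$, we also have

$$
\Lambda^n\varepsilon^2b^{2-n}\le C\lambda^2\Lambda^2P^{1-2/n}M^{-1-2/n}.
$$

These three estimates give (18). ∎

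*Proof of items (i) and (ii) of Theorem 1.3.* For every $\kappa>0$,

$$
\mathbb E[\mathcal E(\vartheta)]\le\kappa\,\mathbb E\|h_\vartheta\|_M^2+\Gamma(\kappa).
$$

Inserting (15) and (18) gives (3). Inserting (15) and (17) gives (2), because $P\le2nL\Lambda$. ∎

### 5.3. Lower error estimates for the deep Kolmogorov method

*Proof of items (iii) and (iv) of Theorem 1.3.* In both cases we construct $\vartheta$ with $\mathcal N_\vartheta=g_w+S$ on $Q$, where the random function $S$ vanishes at $Y_1,\dots,Y_M$. Then $\|h_\vartheta\|_M\le\alpha_w$, and (16) gives the inequality in (4). If $u=0$, then $\alpha_w=0$ and all labels vanish, so $\mathbb F(\vartheta)=0$. Thus $\vartheta$ is well trained. Furthermore,

$$
\mathcal E(\vartheta)\ge\tfrac12\int_QS^2\,d\mu-\alpha_w^2 .
\tag{20}
$$

It remains to choose $S$. Put $m=\lfloor w/2\rfloor$.

**Item (iii).** Let

$$
v=\Bigl\lfloor\min\Bigl\{\frac w{14n},\,M^{1/(3n-2)}\Bigr\}\Bigr\rfloor,\qquad r=\Bigl\lfloor\frac m{7nv}\Bigr\rfloor .
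$$

Then $v,r\ge1$, and

$$
v\ge\frac{\min\{w,M^{1/(3n-2)}\}}{28n},\qquad rv\ge\frac w{42n}.
$$

Let $s$ be the function that Proposition 4.2 assigns to $Y_1,\dots,Y_M$. By (12), $c_0(rv)^3s\in\mathcal B_3(m)$. Since $L\ge4$, Lemma 4.1 provides $\vartheta$ with $S=c_0\Lambda(rv/w)^3s$. We fix one parameter vector for each of the finitely many possible $s$, so that $\vartheta$ is measurable. For every outcome,

$$
\int_QS^2\,d\mu\ge C^{-1}\Lambda^2v^{2-4/n}M^{-1-2/n}.
$$

With (20) and $n=d+1$ this is (5).

**Item (iv).** The intervals in the definition of $D_*$ satisfy $k^{-1}-4^{-k}>(k+1)^{-1}$, and their total length is $\frac13$. Hence $\mu(\{x_1<1/k\})=4^{1-k}$ for all $k\in\mathbb N$, where $x_1$ is the first spatial coordinate.

Let $k$ be minimal with $4^{k-1}\ge2M$. Then $4^{-k}\ge1/(32M)$ and $k\le C\ln(2M)$. With probability at least $\frac12$, no sample point lies in $\{x_1<1/k\}$. On this event apply Lemma 4.1 to $m\,\sigma(1/k-x_1)\in\mathcal B_1(m)$, and on its complement apply it to the zero function.

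On the first event we get $S=\Lambda(m/w)\,\sigma(1/k-x_1)$. Integrating over $\{x_1<1/(k+1)\}$ gives

$$
\int_QS^2\,d\mu\ge\frac{\Lambda^2}9\cdot\frac{4^{-k}}{k^2(k+1)^2}\ge\frac{\Lambda^2}{CM\ln^4(2M)} .
$$

Taking expectations in (20) yields (6). ∎

### 5.4. Convergence and divergence results for the deep Kolmogorov method

We finish with the thresholds announced in Subsection 1.2. The first part of the next result weakens the sample size condition of [7, Corollary 4.9] for constant widths. The second part shows that, in the stated cases, only logarithmic factors remain to be gained.

**Corollary 5.3.** *Assume Setting 1.2, and consider a sequence of configurations, indexed by $k$, with constant widths $w_k\to\infty$. Consider either of the following two cases.*

- *Case A: $\Theta_k=\Lambda_k^2$.*
- *Case B: $D$ is convex, $L_k\ge4$, and $\Theta_k=(\Lambda_k^{d+1}w_k^{d-1})^{2/(d+3)}$.*

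*There is $c'\in(0,\infty)$, depending only on $T$, $D$, and $u$, such that the following holds. All random variables $\vartheta_k$ take values in $[-R_k,R_k]^{P_k}$.*

*(i) Suppose that $M_1^k\ge\Theta_k(\ln\Theta_k)^{c'}$. Then $\mathbb E[\mathcal O_k(\vartheta_k)]\to0$ implies $\mathbb E[\mathcal E_k(\vartheta_k)]\to0$.*

*(ii) Suppose that $M_1^k\le\Theta_k(\ln\Theta_k)^{-5}$. In Case A assume $D=D_*$. In Case B assume $\Lambda_k^2\ge w_k^{3d+6}$, which is automatic if $L_k\ge3d/2+4$.*

- *If $u=0$, then there are global minimizers $\vartheta_k$ of the loss with $\mathbb E[\mathcal E_k(\vartheta_k)]\to\infty$.*
- *If $u$ is arbitrary, $R_k\ge2U$, and $\lambda_k^{c'}P_k/M_1^k\to0$, then there are $\vartheta_k$ with $\mathbb E[\mathcal O_k(\vartheta_k)]\to0$ and $\mathbb E[\mathcal E_k(\vartheta_k)]\to\infty$.*

*Proof of Corollary 5.3.* We omit the index $k$ and assume that it is large. Put $c'=c+2$, with $c$ from Theorem 1.3. In both cases $\Theta\ge\Lambda\ge w^{L-1}$, so $\Theta\to\infty$.

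(i) Passing $\sigma(g_w)$ and $\sigma(-g_w)$ through the hidden layers after the first realizes $g_w$ with parameters in $[-1,1]$. Hence $\mathcal A\le\alpha_w^2\to0$.

Since $M\ge\Theta$, we have $\lambda\le C\ln M$. In Case B we also have $P\le2nLw^2\le2nL\Theta$ and

$$
\Lambda^2w^{\frac{2(d-1)}{d+1}}M^{-\frac{d+3}{d+1}}=(\Theta/M)^{\frac{d+3}{d+1}}.
\tag{21}
$$

So the last term of (2) in Case A, and that of (3) in Case B, is at most $C(\ln M)^{c+1}\Theta/M$. The function $x\mapsto(\ln x)^{c+1}/x$ decreases for large $x$. By the assumption on $M$, this term is therefore at most $C/\ln\Theta$, which tends to zero.

(ii) In Case A the right-hand side of (6) is at least $C^{-1}\ln\Theta-\alpha_w^2$, which tends to infinity.

In Case B we use (5). If $M\ge w^{3d+1}$, then by (21) its first term equals $c^{-1}(\Theta/M)^{(d+3)/(d+1)}$. If $M<w^{3d+1}$, then this term equals

$$
c^{-1}\Lambda^2M^{-\frac{3d+5}{3d+1}}\ge c^{-1}\Lambda^2w^{-(3d+5)}\ge c^{-1}w .
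$$

Both lower bounds tend to infinity. The assertions about the loss and the optimization error follow from (4). ∎

**Remark 5.4.** Some restriction relating the depth to the dimension is needed for the divergence statement in Case B. For fixed $R$ and fixed $L<(d+1)/2$, the number $\Lambda^2$ is smaller than $(\Lambda^{d+1}w^{d-1})^{2/(d+3)}$ by a power of $w$. Case A then gives convergence below the threshold of Case B. For every $D$ and every $L\ge4$, estimates (2) and (5) still place the threshold between $\Lambda^{2(d+1)/(d+3)}$ and $\Lambda^2$, up to logarithmic factors.
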